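# Least-Action Identification of Sparse Latent SDEs on the Torus at Any Sampling Gap, Uniformly in Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent SDE methods learn an encoder, a noise model and a drift from transitions over finite gaps, then read a causal graph from the drift. We identify the coordinates, the noise and the graph together, at any single gap and uniformly in the dimension $D$. The latent state lies on a torus. Each drift component is a trigonometric polynomial of bounded degree in boundedly many variables. The noises are independent, with unknown constant positive levels. Observations are exact images under an unknown invertible analytic decoder which, like its inverse, has bounded fan-in and fan-out. Within this class we find all models that share one transition kernel, including for infinite networks. They differ only by a relabeling and a rigid rotation that preserves the graph. Consequently, an error of size $\delta$ in one coordinate, noise level or edge costs an interval action bounded below independently of $D$. Moreover, $O(\log D)$ observations of one irregularly sampled trajectory give accuracy $\delta$, and this order in $D$ is optimal. No reversibility, mixing, genericity or intervention is assumed. The constants are not explicit, and the estimator is not shown to be computationally efficient.

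## 1 Introduction

A drift graph depends on the coordinates in which the drift is written. When those coordinates are learned, an error in the encoder can create or remove edges. Coarse sampling adds a second difficulty. Over a long gap, each variable responds to its distant ancestors, and the increments no longer reveal the instantaneous noise covariance.

PLACID (Anonymous, 2026) faces both difficulties. It encodes each observation, integrates a controlled SDE with learned diffusion to the next observation time, and penalizes the control energy. Its recovery theory assumes known coordinates, known diffusion and complete path laws. Even then, action $\varepsilon$ yields a derivative bound of order $\varepsilon^{1/(D+4)}$, which its authors note may be uninformative at $D=50$. They leave unknown mixtures and guarantees for interval fitting open.

We ask whether the least action needed to reproduce the observed transitions certifies the latent structure. For sparse networks of phase variables, the answer is yes. The restrictions, stated in Assumption 3.1, are trigonometric-polynomial drift, additive independent noise and a sparse analytic decoder. Under that assumption, the contributions are:

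- A complete description of the models that share a transition kernel at one arbitrary gap, for finite or countably infinite networks (Theorem 4.1).
- An action threshold, independent of dimension, below which the encoder, all noise levels and all drift derivatives are accurate (Theorem 4.2).
- Recovery of these objects to any fixed accuracy from $O(\log D)$ observations of one trajectory, with a matching lower bound in $D$ (Theorem 4.3).

## 2 Related Work

Different linear SDEs can have the same sampled law (Phillips, 1973; Hansen & Sargent, 1983). Hansen & Scheinkman (1995) show that reversibility removes this aliasing. They also exploit the commutation of the generator with the transition operator, an idea we use. Nickl (2024) proves injectivity and stability for the scalar diffusivity of a reversible diffusion in fixed dimension. His argument takes the logarithm of a self-adjoint operator, which is unavailable for directed networks.

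Latent SDE coordinates can be recovered from instantaneous covariances (Singer & Coifman, 2008). Hasan et al. (2022) and Wang & Qiao (2026) obtain identification up to isometry. Wang et al. (2026) identify the coordinates and drift graph from regimes with different diffusions. These arguments use infinitesimal increments. Mechanism sparsity identifies discrete-time latent models under variability and graphical conditions (Lachapelle et al., 2022), but a sparse drift generally has a dense finite-gap transition.

For observed coordinates, Bento et al. (2010) recover sparse linear networks in time $O(\log D)$ from continuous paths or an Euler model. Amorino et al. (2025) give Lasso bounds whose discretization error requires a shrinking gap. Cedillo Vayson de Pradenne et al. (2026) learn the direction of a random local Hamiltonian from one long evolution by studying its conserved observables. We also study commuting operators, but for every model in a class. We know of no earlier guarantee that combines an unknown nonlinear decoder, unknown noise, an arbitrary fixed gap and constants independent of dimension.

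Several tools below are classical: Ovsyannikov's estimate on scales of analytic norms, Carleman's reconstruction formula (Aizenberg, 1993), and harmonic measure (Ransford, 1995). Wild & Alhambra (2023) use analytic continuation in time, uniformly in system size, for quantum simulation.

## 3 Interval Framework

### 3.1 Latent dynamics and decoder

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $I$ be a finite or countable index set. Write $D=|I|$ when it is finite. A model $\theta=(\Phi,a,\mu)$ specifies

$$dZ_{t,j}=\mu_j(Z_t)\,dt+\sqrt{2a_j}\,dW_{t,j},\qquad X_t=\Phi(Z_t),\tag{1}$$

with independent Brownian motions $W_j$. Only $X$ is observed. The drift graph contains $i\to j$ when $\partial_i\mu_j\not\equiv0$, and the strength of this edge is $\|\partial_i\mu_j\|_\infty$.

For a finitely supported integer vector $m$, put $e_m(z)=e^{\mathrm i m\cdot z}$. We write $|m|$ for its $\ell^1$ norm and $|m|_2$ for its Euclidean norm.

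**Assumption 3.1** (Model class). Fix $k,B\ge1$. The class $\mathcal M_I(k,B)$ consists of the models with the following properties.

1. Each $\mu_j$ is a real trigonometric polynomial in at most $k$ variables, with frequencies $|m|\le k$ and coefficients of modulus at most $B$.
2. Each $a_j$ lies in $[1/B,B]$.
3. The decoder $\Phi$ is a bijection of $\mathbb T^I$. For both $\Phi$ and $\Phi^{-1}$, each output depends on at most $k$ inputs and each input affects at most $k$ outputs. The lift of each output extends holomorphically to $\sup_i|\operatorname{Im}z_i|\le1/B$, with first partial derivatives bounded by $B$.

All dependency patterns are unknown. The drift graph may contain cycles and nodes of unbounded out-degree, and the coupling may be strong. Directed Kuramoto networks with higher harmonics and many-body terms are examples. The decoder class is infinite-dimensional. It contains bounded-depth compositions of analytic coordinate warps, sparse coupling layers and sparse integer shears.

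A *relabeling* is a map $T(z)_j=\pm z_{\pi(j)}+c_j$, where $\pi$ is a permutation. Replacing $Z$ by $T^{-1}Z$ and $\Phi$ by $\Phi\circ T$ leaves the observations unchanged. We call $\theta$ *$\delta$-accurate* for the true model $\theta^\star$ if, after a relabeling,

$$\sup_{j,x}\operatorname{dist}\big(\Phi^{-1}(x)_j,(\Phi^\star)^{-1}(x)_j\big)\le\delta,\qquad \sup_j|a_j-a_j^\star|\le\delta,\qquad \sup_{i,j}\|\partial_i(\mu_j-\mu_j^\star)\|_\infty\le\delta.\tag{2}$$

If all true edges have strength above $2\delta$, thresholding the strengths of such a model at $\delta$ returns the true graph.

### 3.2 Interval action

Let $\Pi_h^\theta$ be the transition kernel of $X$ at gap $h$, and write $\Pi_h^\star$ for the true kernel. For finite $D$, let $\Pi^\theta_{h,S}$ be its marginal on the observed coordinates in $S$. Given a source law $p$, define

$$\mathcal A_{h,K}(\theta)=\max_{|S|\le K}\int \mathrm{KL}\big(\Pi^\star_{h,S}(x,\cdot)\,\big\|\,\Pi^\theta_{h,S}(x,\cdot)\big)\,p(dx).\tag{3}$$

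This quantity has a control interpretation. Start the candidate at $\Phi^{-1}(x)$ and add the drift $\sqrt{2a}\,u$. The relative entropy in (3) is the least energy $\frac12\mathbb E\int_0^h|u_t|_2^2dt$ that gives the decoded coordinates in $S$ their true law (Dai Pra, 1991). By data processing, $\mathcal A_{h,K}$ is at most the action needed to match the whole endpoint law. Our proofs use only definition (3).

### 3.3 An interval estimator

Suppose $X$ is observed at deterministic times $t_0<\dots<t_N$, with gaps $h_r=t_{r+1}-t_r\in[h_-,h_+]$. Fix integers $K,J$ and a tolerance $\eta$.

Divide $[h_-,h_+]$ into $J$ equal *bins*. Let $\mathcal R$ contain the indices $1\le r<N$ whose gaps fall in the most populated bin. Divide $\mathbb T$ into $J$ equal arcs. An *$S$-cell*, for $|S|\le J$, prescribes one arc for each observed coordinate in $S$.

We *accept* $\theta\in\mathcal M_I(k,B)$ if, for every cell $\mathcal C$ and every $|m|\le K$,

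$$\Big|\sum_{r\in\mathcal R:\,X_{t_r}\in\mathcal C}\big[e_m(X_{t_{r+1}})-\Pi^\theta_{h_r}e_m(X_{t_r})\big]\Big|\le\eta\,\#\{r\in\mathcal R:X_{t_r}\in\mathcal C\}.\tag{4}$$

The estimator returns any accepted model.

## 4 When Does Interval Action Imply Latent Recovery?

### 4.1 Exact identification at one gap

**Theorem 4.1** (All models with a given kernel). *Let $I$ be finite or countable, let $\theta,\theta^\star\in\mathcal M_I(k,B)$, and let $h>0$. Then $\Pi_h^\theta=\Pi_h^\star$ if and only if, after a relabeling of $\theta$,*

$$\Phi=\Phi^\star,\qquad a=a^\star,\qquad \mu=\mu^\star+v,$$

*where $v\in(2\pi/h)\mathbb Z^I$ is constant and $v\cdot\nabla\mu^\star=0$. In particular, the two drift graphs coincide.*

The proof is in Appendix A. The remaining vector $v$ generates a symmetry of the dynamics that completes a whole number of turns between observations.

### 4.2 Small action certifies the latent structure

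**Theorem 4.2** (Dimension-free action threshold). *Given $k,B$, $0<h_-\le h_+$ and $\delta\in(0,1)$, there are $K$ and $\varepsilon>0$, independent of $D$, with the following property. Let $I$ be finite, $\theta,\theta^\star\in\mathcal M_I(k,B)$ and $h\in[h_-,h_+]$. Let $p$ be the true law of $X_t$ at some time $t\ge h_-$, from any initial law. Then*

$$\mathcal A_{h,K}(\theta)\le\varepsilon\quad\Longrightarrow\quad\theta\text{ is }\delta\text{-accurate}.$$

Appendices B.1 and B.2 contain the proof. Within the class, a candidate cannot hide one wrong edge at vanishing cost by adjusting its encoder, its noise and the rest of a large network. Some set of $K$ observed coordinates always requires action above $\varepsilon$.

### 4.3 Recovery from one trajectory

**Theorem 4.3** (Logarithmic sample size). *Given $k,B,h_\pm,\delta$ as above, there are $K,J,\eta,C$, independent of $D$, with the following property. Let $I$ be finite, $\theta^\star\in\mathcal M_I(k,B)$ and $\alpha\in(0,1)$. For any initial law and any deterministic gaps in $[h_-,h_+]$, if*

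$$N\ge C\log(2D/\alpha),$$

*then with probability at least $1-\alpha$ the true model is accepted and every accepted model is $\delta$-accurate.*

*Conversely, let $\delta\le1/3$ and $D\ge3$. Suppose a procedure recovers the graph with probability at least $2/3$ whenever all edge strengths exceed $2\delta$. Then*

$$\tfrac94\delta^2Nh_+\ge\tfrac23\log(D-1)-\log2,$$

*even if the decoder and noise are known and the path is observed continuously.*

Appendix B.3 proves both claims.

### 4.4 Why one gap is enough

The main tool is Proposition A.3. A Fourier mode of frequency $n$ is very close to the time-$h$ evolution of a function of size $e^{O(n^2)}$. Conversely, a sufficiently regular function with such a representation has almost no Fourier mass beyond frequency $C_0n$. This property refers to the dynamics only through the sampled kernel. An operator that intertwines two kernels therefore cannot raise frequencies by more than a fixed factor.

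The factor $C_0$ is large, but the discarded mass is smaller than every exponential in $n$. We use this three times. A change of coordinates must extend to an entire map of linear growth, so it is affine. A commuting differential operator must have constant leading coefficients, since its powers would otherwise raise frequencies without bound. Finally, unequal noise covariances would produce a degenerate and a nondegenerate diffusion with the same kernel, and their frequency scales are incompatible.

### 4.5 Scope of the assumptions

Noise is necessary. With $a=0$, the drift $(\sin z_1,\sin z_2)$ has no cross-edge, while the same dynamics in the coordinates $(z_1,z_1+z_2)$ has one.

The state space also matters. On $\mathbb R^2$ with isotropic noise, the drifts $-z$ and $-z+(2\pi/h)(-z_2,z_1)$ have the same kernel and different graphs. Euclidean latent coordinates can also be rotated, as the PLACID paper observes. On the torus, the integer lattice removes that freedom.

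## 5 Discussion and Conclusion

For the class in Assumption 3.1, matching transition laws over one gap identifies the latent coordinates, the noise and the drift graph. The required accuracy does not deteriorate as the network grows.

The constants come from a compactness argument, so we give no rate in $\delta$, $k$, $B$ or $h_\pm$. Finding an accepted model is a nonconvex search. The results concern conditional laws and the moments in (4), and they do not cover PLACID's implemented squared endpoint loss. Observation noise, dense decoders, general smooth drifts and state-dependent latent diffusion are not treated.

## Reproducibility Statement

This paper reports no experiments. Appendix A proves exact identification, and Appendix B derives the uniform and statistical results.

## References

L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

C. Amorino, F. Pina, and M. Podolskij. Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes, 2025. arXiv:2408.08638.

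Anonymous. Least-action causal discovery via SDEs for stochastic dynamical systems. Submitted to ICLR 2027, 2026.

J. Bento, M. Ibrahimi, and A. Montanari. Learning networks of stochastic differential equations. In *NeurIPS*, 2010.

C. Cedillo Vayson de Pradenne, J. Cotler, and H.-Y. Huang. Learning Hamiltonians at long times, 2026. arXiv:2606.05690.

P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. *Applied Mathematics and Optimization*, 23, 1991.

L. P. Hansen and T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 51, 1983.

L. P. Hansen and J. A. Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica*, 63, 1995.

A. Hasan, J. M. Pereira, S. Farsiu, and V. Tarokh. Identifying latent stochastic differential equations. *IEEE Transactions on Signal Processing*, 70, 2022.

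M. Kneser. Zur Theorie der Kristallgitter. *Mathematische Annalen*, 127, 1954.

S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. In *CLeaR*, 2022.

R. Nickl. Consistent inference for diffusions from low frequency measurements. *Annals of Statistics*, 52, 2024.

P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1, 1973.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Applied and Computational Harmonic Analysis*, 25, 2008.

Y. Wang and C. Qiao. Identifiable signed causal learning via latent stochastic differential equations for inferring brain dynamic effective connectivity, 2026. arXiv:2611.02876.

Y. Wang, W. Wang, H. Li, M. Gong, and K. Zhang. Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts, 2026. arXiv:2606.28228.

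D. S. Wild and Á. M. Alhambra. Classical simulation of short-time quantum dynamics. *PRX Quantum*, 4, 2023.

## A Frequency Confinement and Exact Identification

### A.1 Analytic norms and local generators

Let $\mathcal B_\rho$ be the Banach algebra with norm $\|F\|_\rho=\sum_m|\hat F(m)|e^{\rho|m|}$. We call $\|F\|_0$ the *Fourier mass* of $F$.

Give $\Sigma_\rho=\{z\in(\mathbb C/2\pi\mathbb Z)^I:\sup_i|\operatorname{Im}z_i|\le\rho\}$ the product topology. Let $\mathcal H_\rho$ consist of the continuous functions on $\Sigma_\rho$ that are holomorphic in each coordinate, with supremum norm $|F|_\rho\le\|F\|_\rho$. Trigonometric polynomials are dense in $\mathcal H_\rho$: freeze all but finitely many coordinates and take Fejér means. Put $\mathcal H=\bigcup_{\rho>0}\mathcal H_\rho$.

Call $Q=\sum_{i,j}c_{ij}\partial_i\partial_j+\sum_jv_j\partial_j$ *local* if there are sets $S_j$ of bounded size such that:

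- $c_{ij}=0$ for $i\notin S_j$;
- $c_{ij}$ and $v_j$ are trigonometric polynomials in the variables $S_j$, with uniformly bounded degrees and coefficients.

If $Q$ has order $p\in\{1,2\}$, then for $\rho\ge0$ in a bounded range and $0<\eta\le1$,

$$\|QF\|_\rho\le C\eta^{-p}\|F\|_{\rho+\eta},\qquad |QF|_\rho\le C\eta^{-p}|F|_{\rho+\eta}.\tag{5}$$

The first bound follows from $|m|^pe^{-\eta|m|}\le\eta^{-p}$. For the second, freeze the coefficients and take independent random signs $\epsilon_i$. Then $\sum c_{ij}\partial_i\partial_j=\mathbb E[(\epsilon\cdot\nabla)(c^\top\epsilon\cdot\nabla)]$. The directions $\epsilon$, $c^\top\epsilon$ and $v$ are bounded in $\ell^\infty$, so Cauchy's estimate applies to trigonometric polynomials. We extend $Q$ to $\mathcal H$ by density.

If $m$ has $s$ nonzero entries, then

$$Q^le_m\text{ has at most }C^{s+l}\text{ nonzero Fourier coefficients}.\tag{6}$$

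Indeed, each application of $Q$ chooses a row $j$ in the current support and adds one of boundedly many frequencies supported in $S_j$. The final frequency depends only on the multiset of choices. List rows in breadth-first order, starting from the support of $m$ and appending the new members of $S_j$ whenever a listed row $j$ is used. Record how often each choice is made at each listed row. This record determines the multiset. It is a nonnegative integer vector of length $O(s+l)$ and sum $l$, which gives (6).

A *generator* is a local operator $L=\sum a_{ij}\partial_i\partial_j+\mu\cdot\nabla$ with real drift and a constant real symmetric matrix $a\succeq0$. Write $a(m)=m^\top am$. It is *elliptic* if $a(m)\ge c|m|_2^2$ for some $c>0$.

The associated SDE has additive noise and a drift that is Lipschitz in $\ell^\infty$. Picard iteration solves it, uniformly in the noise path and initial state. Each coordinate of each iterate depends on finitely many initial coordinates. For complex initial states, $\sup_j|\operatorname{Im}Z_{t,j}|$ grows by at most a factor $e^{Ct}$ while it is below one. Hence the Markov semigroup $P_t=e^{tL}$ satisfies

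$$\|P_tF\|_\infty\le\|F\|_\infty,\qquad |P_tF|_{\rho e^{-Ct}}\le|F|_\rho\quad(0<\rho\le1).\tag{7}$$

Itô's formula, density and (5) give $\partial_tP_t=P_tL=LP_t$ on $\mathcal H$. Differentiating $P_{t-s}QP_s$ gives

$$[Q,P_t]=\int_0^tP_{t-s}[Q,L]P_s\,ds.\tag{8}$$

Likewise, differentiating $P_{t-s}u(s)$ gives uniqueness for $u'=Lu$. In particular, commuting generators satisfy $e^{t(L+L')}=e^{tL}e^{tL'}$.

**Lemma A.1** (Complex time). *Let $L$ be a generator and $0<\rho<\rho'$. For all small $r>0$ and all $F\in\mathcal B_{\rho'}$, the map $t\mapsto P_tF$ extends continuously to the half-strip $\operatorname{Re}\zeta\ge0$, $|\operatorname{Im}\zeta|\le r$, and holomorphically to its interior. The extension satisfies $\|P_\zeta F\|_\infty\le2\|F\|_{\rho'}$ and $P_{t+\zeta}=P_tP_\zeta$ for $t\ge0$. On the half-disc $|\zeta|\le r$, the continuity, holomorphy and bound also hold in $\mathcal B_\rho$.*

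*Proof.* The multiplier $e^{-\zeta a(m)}$ contracts every $\mathcal B_\rho$ when $\operatorname{Re}\zeta\ge0$. Expand around it in the Dyson series for $\mu\cdot\nabla$. By (5), the $l$-th term maps $\mathcal B_{\rho'}$ to $\mathcal B_\rho$ with norm at most $|\zeta|^l(Cl)^l/l!$. This is at most $2^{-l}$ for $|\zeta|\le2r$ and $r$ small. For real $\zeta$ the sum solves $u'=Lu$, so it equals $P_\zeta F$. The identity theorem gives $P_{t+\zeta}=P_tP_\zeta$ within this half-disc. The formula $P_{t+\mathrm is}=P_tP_{\mathrm is}$ and (7) then give the extension. □

One consequence is that $P_hf\ne0$ for every nonzero trigonometric polynomial $f$. Otherwise $P_tf$ would vanish for $t\ge h$, hence for all $t\ge0$.

### A.2 A continuation estimate

**Lemma A.2.** *Let $\Lambda,\lambda\ge1$. Let $H$ be holomorphic on the unit disc and $H_0$ on its right half, both continuous up to the boundary. Suppose $|H|\le e^{\Lambda\lambda}$, $|H_0|\le1$, and $|H-H_0|\le e^{-\lambda}$ on $[0,1]$. Then $|H(\zeta)|\le4e^{C\lambda|\zeta|}$, where $C$ depends only on $\Lambda$.*

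*Proof.* We have $|H|\le2$ on $[0,1]$. In the disc slit along this segment, the circle has harmonic measure at most $\frac4\pi\arctan\sqrt{|\zeta|}\le2\sqrt{|\zeta|}$. The two-constants theorem gives $|H(\zeta)|\le2e^{2\Lambda\lambda\sqrt{|\zeta|}}$.

Write $\zeta=te^{\mathrm i\phi}$. On each right quarter-disc,

$$\log\frac{|H-H_0|}{3}\le\lambda\Big(-1+\frac{2|\phi|}{\pi}+5\Lambda\sqrt t\cos\frac\phi2\Big).$$

Indeed, the right side is bounded and harmonic there. It dominates on the real side by hypothesis, and on the other two sides by the preceding bound. The extended maximum principle permits the exceptional point $0$. Therefore $|H|\le4$ whenever $|\phi|\le\pi/2-8\Lambda\sqrt t$.

Now write $-\zeta=te^{\mathrm i\varphi}$ and put $t_0=(200\Lambda)^{-2}$. On the remaining region $t\le t_0$, $|\varphi|\le\pi/2+8\Lambda\sqrt t$, consider the harmonic function

$$b=t\cos\varphi-20\Lambda t^{3/2}\cos(3\varphi/2)\le2t.$$

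It is positive for $t>0$. For $|\varphi|\le4\pi/9$, this follows from $\cos\varphi>0.17$ and $20\Lambda\sqrt t\le0.1$. For the other angles it follows from $\cos\varphi\ge-8\Lambda\sqrt t$ and $\cos(3\varphi/2)\le-1/2$. The maximum principle gives

$$\log(|H|/4)\le\frac{\Lambda\lambda\, b}{\min_{t=t_0}b}.$$

For $t\ge t_0$, the claim follows from $|H|\le e^{\Lambda\lambda}$. □

### A.3 Intertwiners cannot raise frequencies

Here $n$ tends to infinity through a set of integers. A quantity is *negligible* if, for every $R$, it is eventually at most $e^{-Rn}$.

**Proposition A.3** (Frequency confinement). *Let $L$ be a generator with matrix $a$, and let $L'$ be an elliptic generator. Denote their semigroups by $P$ and $P'$. Fix $h,\rho_0,\rho_1>0$. There is a constant $C_0$, depending only on these data, with the following property.*

*Let $f_n=e_{m_n}$, where $|m_n|=O(n)$ and $a(m_n)\le n^2$. Let $V_n:\mathcal H\to\mathcal H$ be linear maps with $V_nP_h=P_h'V_n$. Assume:*

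1. *$V_n:\mathcal B_{\rho_1}\to\mathcal B_{\rho_0}$ has norm $e^{O(n)}$.*
2. *For each $\rho>0$ there is $\rho'>0$ such that $V_n:\mathcal H_\rho\to\mathcal H_{\rho'}$ has norm $e^{O(n)}$.*
3. *Every frequency of $V_nf_n$ is supported in one of $e^{O(n)}$ sets of size $O(n)$.*

*Then the Fourier mass of $V_nf_n$ on $|m|_2>C_0n$ is negligible.*

It is essential that $C_0$ does not depend on the constants implied by $O(n)$.

*Proof.* Drop the subscript $n$. Choose $r<h$ so that Lemma A.1 applies to $L$ with $(\rho_1,\rho_1+1)$ and to $L'$ with $(\rho_0/2,\rho_0)$. Below, $R$ is a fixed large integer, and $n$ is large depending on $R$. Implied constants are independent of $R$ unless marked.

**Step 1: an approximate preimage of $f$.** Put $\beta=2r/\pi$ and $\varrho=e^{h/\beta}$. On the half-annulus $1\le|w|\le\varrho$, $\operatorname{Re}w\ge0$, define $U(w)=P_{\beta\log w}f$. Let $\gamma$ be the inner arc, oriented from $-\mathrm i$ to $\mathrm i$. Then $\|U\|_\infty\le e^{O(n)}$, and on $\gamma$,

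$$U(\varrho w)=P_hU(w),\qquad U^{(l)}(w)=w^{-l}P_{\beta\log w}\prod_{s<l}(\beta L-s)f.$$

Use the recentered norm $[F]_\rho=\|e_{-m_n}F\|_\rho$, for which $[f]_\rho=1$. We have $a(m)\le2n^2+C|m-m_n|^2$. For $s\le Rn$ and $\rho\le\rho_1+1+R$, it follows that

$$[(\beta L-s)F]_\rho\le\big(Cn^2+O_R(n)\big)[F]_{\rho+1/n}\le C_1n^2[F]_{\rho+1/n}.$$

Here $C_1$ depends only on the fixed data. Set $\lambda=eC_1n^2$. Iteration and Lemma A.1 give

$$\|U^{(l)}(w)\|_{\rho_1}\le e^{O(n)}(\lambda/e)^l\qquad(w\in\gamma,\ l\le Rn).$$

Define

$$G(w)=\frac{U(w)-f}{w-1},\qquad \tilde f=f+\frac1{2\pi\mathrm i}\int_\gamma G(w)e^{\lambda(w-1)}dw.$$

Integrating the identity $((w-1)^{l+1}G^{(l)})'=(w-1)^lU^{(l+1)}$ along $\gamma$ from $1$ gives $\|G^{(l)}\|_{\rho_1}\le2\sup_\gamma\|U^{(l+1)}\|_{\rho_1}$. Now integrate by parts $Rn-1$ times in the definition of $\tilde f$. The exponential has modulus at most one on $\gamma$, and modulus $e^{-\lambda}$ at its ends. Thus

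$$\|\tilde f-f\|_{\rho_1}\le e^{O(n)}(e^{-\lambda}+e^{-Rn}).$$

Since $\tilde f$ does not depend on $R$, this difference is negligible.

Next move the contour to the outer arc $\varrho\gamma$. The two vertical segments contribute at most $e^{O(n)-\lambda}$ in supremum norm. Closing the outer arc along the imaginary axis shows that

$$\frac1{2\pi\mathrm i}\int_{\varrho\gamma}\frac{e^{\lambda(w-1)}}{w-1}dw=1+O(e^{-\lambda}).$$

Consequently $E=P_hg-\tilde f$ satisfies $\|E\|_\infty\le e^{O(n)-\lambda}$, where

$$g=\frac1{2\pi\mathrm i}\int_\gamma U(w)\frac{e^{\lambda(\varrho w-1)}}{\varrho w-1}\varrho\,dw,\qquad \|g\|_{\rho_1}\le e^{C\lambda}.$$

By (7), $|E|_\rho\le e^{C\lambda}$ for a fixed $\rho>0$. Apply the three-lines theorem to $\zeta\mapsto E(x+\zeta y)$, for real $x,y$ with $\sup_i|y_i|\le\rho$. For a smaller fixed $\rho>0$ this gives

$$|E|_\rho\le e^{-2\lambda/3}.\tag{9}$$

**Step 2: transfer to $L'$.** Define

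$$H(\zeta)=P'_{h+\zeta}Vg\quad(|\zeta|\le r),\qquad H_0(\zeta)=P'_\zeta V\tilde f\quad(|\zeta|\le r,\ \operatorname{Re}\zeta\ge0).$$

Their supremum norms are at most $e^{C\lambda}$ and $e^{O(n)}$, respectively. For real $t\in[0,r]$, intertwining gives $H(t)-H_0(t)=P_t'VE$. By (9) and hypothesis 2, this has norm at most $e^{-\lambda/2}$. Rescale and apply Lemma A.2 at each point of $\mathbb T^I$ to obtain

$$\|H(\zeta)\|_\infty\le e^{O(n)+C\lambda|\zeta|}.$$

Since $H^{(l)}(0)=L'^lH(0)$, Cauchy's estimate at radius $l/\lambda$ yields

$$\|L'^lH(0)\|_\infty\le e^{O(n)}(Cn^2)^l\qquad(l\le Rn).\tag{10}$$

Moreover, $H(0)-Vf=VE+V(\tilde f-f)$ is negligible in a fixed space $\mathcal H_{\rho'}$, with $\rho'\le\rho_0/2$.

**Step 3: pass to Fourier mass.** Let $u$ be the truncation of $Vf$ to $|m|\le R^2n$. Hypothesis 1 gives $|H(0)-u|_{\rho'}\le e^{O(n)-\rho_0R^2n/2}$. By (5), for $l\le Rn$,

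$$\|L'^lF\|_\infty\le n^{2l}(C_{\rho'}R^2)^{Rn}|F|_{\rho'}.$$

For large $R$, therefore, (10) also holds with $u$ in place of $H(0)$.

By hypothesis 3, $u$ has at most $R^{O(n)}$ frequencies, each with $O(n)$ nonzero entries. By (6), $L'^lu$ has at most $R^{O(n)}C^l$ frequencies. Each coefficient is bounded by the supremum norm. For large $R$ we obtain

$$\|L'^lu\|_0\le e^{Rn/2}(C_2n^2)^l\qquad(l\le Rn),\tag{11}$$

where $C_2$ depends only on the fixed data.

**Step 4: use ellipticity.** Choose $C_3$ so that the matrix $a'$ of $L'$ satisfies $a'(m)\ge2eC_2n^2$ whenever $|m|_2\ge C_3n$. Define

$$\|F\|_*=\sum_m|\hat F(m)|\exp\big(R\min\{n,(|m|_2-C_3n)_+\}\big).$$

The functions $L'^lu$ with $l\le Rn$ have degree $O_R(n)$. On functions of this degree, the drift part of $L'$ has norm $O_R(n)$ for $\|\cdot\|_*$, because it shifts frequencies by bounded amounts. Hence

$$2eC_2n^2(\|F\|_*-\|F\|_0)\le\|L'F\|_*+O_R(n)\|F\|_*.$$

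For large $n$, this implies $\|F\|_*\le\|L'F\|_*/(eC_2n^2)+2\|F\|_0$. Iterate $Rn$ times, using (11) and $\|F\|_*\le e^{Rn}\|F\|_0$. The result is $\|u\|_*\le5e^{Rn/2}$.

The mass of $u$ on $|m|_2>(C_3+1)n$ is therefore at most $5e^{-Rn/2}$. Also $\|Vf-u\|_0\le e^{-Rn}$. Since $R$ is arbitrarily large, $C_0=C_3+1$ works. □

### A.4 Commuting operators have constant leading terms

For a local operator of order $p\in\{1,2\}$, write

$$Qe_m=\sum_b\big(q_b(m)+r_b(m)\big)e_{m+b}.$$

Here $q_b$ is the homogeneous polynomial of degree $p$ arising from the leading terms, and $r_b$ arises from the rest. The coefficients of $q_b$ are bounded. For some $d$, only frequencies $|b|\le d$ occur, and

$$\sum_b|q_b(m)|\le C|m|^p,\qquad \sum_b|r_b(m)|\le C|m|^{p-1}.$$

**Proposition A.4.** *Let $L$ be an elliptic generator. If a local operator $Q$ commutes with $e^{hL}$, then $q_b\equiv0$ for all $b\ne0$.*

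*Proof.* Suppose otherwise, and choose $b\ne0$ with $q_b\not\equiv0$ and $|b|_2$ maximal. Every other $b'$ with $q_{b'}\not\equiv0$ satisfies $b\cdot(b'-b)\le-1$.

Choose a frequency $\xi$ with $q_b(\xi)\ne0$. After adding a large multiple of $b$, we may assume that $q_b(\xi+tb)\ne0$ for all real $t\ge0$. Fix a positive integer $\tau$. For $l\le\tau n$, set

$$u_l=(n^{-p}Q)^le_{n\xi},\qquad m_l=n\xi+lb.$$

We show that $u_{\tau n}$ has mass at least $e^{-O(n)}$ within distance $n$ of $m_{\tau n}$.

For a parameter $y>0$, define $F_l$ by

$$\hat F_l(\kappa)=\frac{e^{y\,b\cdot\kappa}\,\hat u_l(m_l+\kappa)}{\prod_{s<l}q_b(m_s/n)}.$$

Then $F_0=1$ and $F_{l+1}=(1+E_l)F_l$. The entry of $1+E_l$ from $\kappa$ to $\kappa+b'-b$ is

$$e^{y\,b\cdot(b'-b)}\frac{(q_{b'}+r_{b'})(m_l+\kappa)}{q_b(m_l)}.$$

Put $x=|\kappa|/n$. The term containing $q_b$ in the numerator differs from one by at most $\Gamma_0(x+x^2)$, with $\Gamma_0$ independent of $y$ and $n$. The moduli of all other terms, weighted by $e^{\rho|b'-b|}$, sum to at most

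$$Ce^{2d\rho}\big(e^{-y}+e^{d^2y}/n\big)(1+x)^2.$$

Set $\Gamma=\Gamma_0+2$, $\epsilon=1/(5\Gamma)$, $\rho_2=1+3\tau/\epsilon$ and $\rho=\rho_2+\Gamma\tau$. Choose $y$, and then $n\ge\Gamma$, so large that the last display is at most $(1+x)^2/5$. The weighted column sums of $E_l$ are then at most $e^{1/5+\Gamma x}-1$.

It follows that $\|F_{l+1}\|_s\le e^{1/5}\|F_l\|_{s+\Gamma/n}$ for $0\le s\le\rho$. Thus $\|F_l\|_{\rho_2}\le e^{\tau n/5}$, and

$$\sum_{|\kappa|>\epsilon n}e^{|\kappa|}|\hat F_l(\kappa)|\le e^{-2\tau n}.$$

The column sums of $E_l$ are below $1/2$ for $|\kappa|\le\epsilon n$, and below $2e^{|\kappa|}$ everywhere. Therefore

$$\|F_{l+1}\|_0\ge\tfrac12\|F_l\|_0-2e^{-2\tau n}.$$

So $F_{\tau n}$ has mass at least $2^{-\tau n}-5e^{-2\tau n}$ on $|\kappa|\le\epsilon n$. Undoing the normalization costs at most $e^{O(n)}$, which proves the lower bound.

On the other hand, $(n^{-p}Q)^{\tau n}$ commutes with $e^{hL}$. By (5) and (6), it satisfies the hypotheses of Proposition A.3 with $\rho_0=1$ and $\rho_1=2$. Apply that proposition at index $sn$, where the integer $s$ satisfies $s^2\ge a(\xi)$. The mass of $u_{\tau n}$ beyond $C_0sn$ is negligible, and $C_0$ is independent of $\tau$. Taking $\tau>C_0s+|\xi|_2+1$ gives a contradiction. □

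### A.5 The kernel determines the noise covariance

**Proposition A.5.** *Let $L_1,L_2$ be elliptic generators, with matrices $a^1,a^2$ and drifts $\mu^1,\mu^2$. If $e^{hL_1}=e^{hL_2}$, then $a^1=a^2$. Moreover, $\mu^2-\mu^1$ is a constant $v\in(2\pi/h)\mathbb Z^I$ with $v\cdot\nabla\mu^1=0$.*

*Proof.* Write $P$ for the common operator. The commutator

$$Q=[L_1,L_2]=2\sum_{i,j}\big(a^1\nabla\mu_j^2-a^2\nabla\mu_j^1\big)_i\,\partial_i\partial_j+\sum_j\big(L_1\mu_j^2-L_2\mu_j^1\big)\partial_j$$

is local and commutes with $P$. Its second-order coefficients have mean zero, so Proposition A.4 shows that its second-order part vanishes. A second application, with $p=1$, gives $Q=c\cdot\nabla$ for a constant $c$.

The operator $[Q,L_1]=(c\cdot\nabla\mu^1)\cdot\nabla$ also commutes with $P$ and has mean-zero coefficients. It therefore vanishes. Two applications of (8) give $0=[L_2,P]=-hPQ$. Since $Pe^{\mathrm iz_j}\ne0$, every $c_j$ is zero. Thus $L_1$ and $L_2$ commute.

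Suppose $a^1\ne a^2$. After exchanging the indices if necessary,

$$\omega=\inf_{m\ne0}\frac{a^1(m)}{a^2(m)}\in(0,1).$$

Then $L_0=L_1-\omega L_2$ is a generator whose matrix $a^0$ satisfies $\inf_{m\ne0}a^0(m)/|m|_2^2=0$. Commutation gives $e^{hL_0}e^{\omega hL_2}=e^{hL_2}$. For every trigonometric polynomial $f$, therefore,

$$\big(e^{hL_0}-e^{h(1-\omega)L_2}\big)e^{sL_2}f=0\qquad(s\ge\omega h).$$

By Lemma A.1, this extends to $s=0$. Hence $e^{hL_0}=e^{h(1-\omega)L_2}$.

Apply Proposition A.3 with $L=L_0$, $L'=(1-\omega)L_2$, $\rho_0=\rho_1=1$ and $V_n$ the identity. Choose a frequency $\xi$ with $a^0(\xi)<|\xi|_2^2/(4C_0^2)$, and put $m_n=\lfloor2C_0n/|\xi|_2\rfloor\xi$. Then $a^0(m_n)\le n^2$, but eventually all the mass of $e_{m_n}$ lies beyond $C_0n$. This contradiction proves $a^1=a^2$.

Now $L_2-L_1$ has order one and commutes with $P$, so it equals $v\cdot\nabla$ for a constant $v$. Commutation of the generators gives $v\cdot\nabla\mu^1=0$. If $Z_t$ has generator $L_1$, then $Z_t+vt$ has generator $L_2$. Consequently $(e^{\mathrm ihv_j}-1)Pe^{\mathrm iz_j}=0$, and $hv_j\in2\pi\mathbb Z$. □

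### A.6 Proof of Theorem 4.1

The process $Z_t+vt$ shows that the stated conditions are sufficient. For necessity, put $\Psi=\Phi^{-1}\circ\Phi^\star$ and $VF=F\circ\Psi$. Equality of the observed kernels means that the latent semigroups satisfy $VP_h=P_h^\star V$.

**The coordinate change is affine.** The map $\Psi$ satisfies the decoder conditions with larger constants. Cauchy estimates in boundedly many variables give $\|e^{\pm\mathrm i\Psi_j}\|_{\rho_0}\le e^{\rho_1}$, for some $\rho_0,\rho_1>0$ and all $j$. Hence $\|VF\|_{\rho_0}\le\|F\|_{\rho_1}$. Hypothesis 2 of Proposition A.3 holds because $\Psi(\Sigma_\rho)\subset\Sigma_{C\rho}$ for small $\rho$.

Fix $j$, and take $f_n=e^{\mathrm i\ell z_j}$ with $\ell=\lfloor n/\sqrt{a_j}\rfloor$. Hypothesis 3 holds because $\Psi_j$ depends on finitely many variables. Restrict $\Psi_j$ to a coordinate circle, and let $\psi:\mathbb R\to\mathbb R$ be its lift. Proposition A.3 supplies trigonometric polynomials $p_n$, of degree at most $C_0n$, for which $\|p_n-e^{\mathrm i\ell\psi}\|_\infty$ is negligible.

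Put $p_n^*(w)=\overline{p_n(\bar w)}$. Then $p_np_n^*-1$ is negligible on $\mathbb R$. A trigonometric polynomial $p$ of degree $d$ obeys Bernstein's bound $|p(w)|\le e^{d|\operatorname{Im}w|}\|p\|_\infty$. Thus $p_np_n^*\to1$ uniformly on every horizontal strip of finite width.

On each such strip, $p_n$ eventually has no zeros. Bernstein's bound for $p_n$ and $p_n^*$ gives

$$\big|\log|p_n(w)|\big|\le C_0n|\operatorname{Im}w|+\log4.$$

For a suitable branch, $\psi_n=(\mathrm i\ell)^{-1}\log p_n$ converges to $\psi$ on $\mathbb R$ and satisfies $|\operatorname{Im}\psi_n(w)|\le C|\operatorname{Im}w|+o(1)$. By Montel's theorem, $\psi$ extends to an entire function with $|\operatorname{Im}\psi(w)|\le C|w|$. Such a function is affine. Its slope is an integer winding number, which is the same for all parallel circles. Hence $\Psi(z)=Az+c$ for an integer matrix $A$.

Exchanging the models shows that $A^{-1}$ is also integral. Both matrices have bounded entries and boundedly many nonzero entries in each row and column. In particular, both are bounded on $\ell^2$.

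**The affine map is a relabeling.** In the true latent coordinates, the candidate has matrix $A^{-1}aA^{-\top}$ and drift $A^{-1}\mu(Az+c)$. This is an elliptic generator, so Proposition A.5 gives $a=Aa^\star A^\top$. Thus $A^\top$ is an isometry between the integer lattices with the diagonal inner products $a$ and $a^\star$.

We use the indecomposable vectors of Kneser (1954). In a lattice with a positive diagonal inner product, the signed basis vectors are exactly the nonzero vectors that cannot be written as $x+y$ with $x,y\ne0$ and $\langle x,y\rangle\ge0$. To check this, note that if $x+y$ is the $j$-th basis vector, then

$$\langle x,y\rangle=a_jx_j(1-x_j)-\sum_{i\ne j}a_ix_i^2,$$

which is negative unless $x=0$ or $y=0$. Every nonzero vector other than a signed basis vector decomposes by splitting off one signed basis vector. Hence $A$ is a signed permutation, and $\Psi$ is a relabeling. Proposition A.5 gives the remaining assertions. □

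## B Uniformity in Dimension and Finite Samples

### B.1 From infinite networks to uniform stability

Define

$$d_{h,K}(\theta,\theta^\star)=\max_{|m|\le K}\|(\Pi_h^\theta-\Pi_h^\star)e_m\|_\infty.$$

**Proposition B.1.** *Given $k,B,h_\pm,\delta$, there are $K$ and $\eta>0$ such that, for all finite $I$, all $\theta,\theta^\star\in\mathcal M_I(k,B)$ and all $h\in[h_-,h_+]$, the bound $d_{h,K}\le4\eta$ implies that $\theta$ is $\delta$-accurate.*

*Proof.* For a pair of models, let $A$ be the integer matrix of winding numbers of $\Psi=\Phi^{-1}\circ\Phi^\star$, and put $T(z)=Az+\Psi(0)$. Call row $j$ *good* if there are an index $i$ and a sign $\sigma$ such that:

- the $j$-th row of $A$ is $\sigma$ times the $i$-th basis vector;
- $\Psi_j$ is uniformly within $\delta$ of $T_j$, and $|a_j-a_i^\star|\le\delta$;
- all first partial derivatives of $\sigma\mu_j\circ T-\mu_i^\star$ are bounded by $\delta$.

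The matrix $A$ is invertible because $\Psi$ is a diffeomorphism. If all rows are good, $T$ is therefore a relabeling and $\theta$ is $\delta$-accurate.

Suppose the proposition fails. For each integer $s$ there are then a gap $h_s$ and a pair of models with $d_{h_s,s}\le1/s$ and a bad row $j_s$. The latent semigroups satisfy

$$P^\star_{h_s}(e_m\circ\Psi)-(P_{h_s}e_m)\circ\Psi=\big[(\Pi^\star_{h_s}-\Pi^\theta_{h_s})(e_m\circ\Phi^{-1})\big]\circ\Phi^\star.\tag{12}$$

For bounded $|m|$, the functions $e_m\circ\Phi^{-1}$ are uniformly bounded in a fixed space $\mathcal B_\rho$ with $\rho>0$. Expanding them in Fourier series shows that (12) tends to zero uniformly.

Let $S_j$ collect the variables of $\mu_j$, $\mu_j^\star$, $\Psi_j$ and $(\Psi^{-1})_j$. These sets have bounded size. Keep only the indices reachable from $j_s$ through these sets. Both dynamics and both coordinate maps restrict to those indices. Number them in breadth-first order, starting with $j_s$. Pad the index set to $\mathbb N$ with independent Brownian coordinates that are identical in the two models and fixed by $\Psi$.

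Now $S_j\subset\{1,\dots,Cj\}$. By a diagonal argument and Montel's theorem, we may pass to a subsequence along which each $S_j$ stabilizes. We may also arrange that the gaps converge, and that in each row the drifts, the noise levels and both coordinate maps converge.

The limits of $(\mathrm{id},a,\mu)$ and $(\Psi,a^\star,\mu^\star)$ belong to a class $\mathcal M_{\mathbb N}(k',B')$. Each coordinate of a Picard iterate involves finitely many rows, and the iterates converge uniformly over the class. We may therefore pass to the limit in (12). The limiting models have the same observed kernel.

By Theorem 4.1, the first row of the limit is good with zero error. Its defining conditions involve finitely many rows, and convergent winding numbers are eventually constant. Hence $j_s$ is good for large $s$, a contradiction. □

### B.2 Locality, coverage and the action threshold

**Lemma B.2.** *Given $k,B,h_\pm,K,\eta$, there are $J$ and $c>0$, independent of $D$, with the following properties.*

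1. *For any two models in the class and any $|m|\le K$, there is a set $S$ with $|S|\le J$ such that both functions $(t,x)\mapsto\Pi_te_m(x)$ oscillate by at most $\eta$ on every product of a bin and an $S$-cell.*
2. *Every model in the class satisfies $\Pi_t(x,\mathcal C)\ge c$ for all cells $\mathcal C$, all $x$ and all $t\ge h_-$.*

*Proof.* A fixed Picard iterate approximates all coordinates of $Z_t$, for $t\le h_+$, to any prescribed accuracy, uniformly in the model and the noise. Each of its coordinates is a uniformly Lipschitz function of boundedly many initial coordinates. The same holds after composition with $e_m\circ\Phi$ and $\Phi^{-1}$. Also $\mathbb E|Z_{t,j}-Z_{t',j}|\le C\sqrt{|t-t'|}$. Taking the union of the relevant variables for the two models, and then $J$ large, proves part 1.

The preimage of a cell under $\Phi$ contains a set $\mathcal C'$ that restricts at most $kJ$ latent coordinates to arcs of a fixed positive length. Use Girsanov's theorem on $[0,h_-]$ to remove the drift from these coordinates only. Under the new law $\tilde{\mathbb P}$ they are independent Brownian motions on the circle, so $\tilde{\mathbb P}(Z_{h_-}\in\mathcal C')\ge c'$. The density $d\tilde{\mathbb P}/d\mathbb P$ has second moment at most a constant $C$ independent of $D$. Cauchy–Schwarz gives $\mathbb P(Z_{h_-}\in\mathcal C')\ge c'^2/C$. The Markov property extends this to all later times. □

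*Proof of Theorem 4.2.* Take $K,\eta$ from Proposition B.1 and $J,c$ from Lemma B.2. If $\theta$ is not $\delta$-accurate, then $|(\Pi_h^\theta-\Pi_h^\star)e_m|$ exceeds $4\eta$ somewhere, for some $|m|\le K$. It therefore exceeds $2\eta$ on a cell, whose $p$-measure is at least $c$. Since $e_m$ involves at most $K$ coordinates, Pinsker's inequality gives

$$4\eta^2c\le\int|(\Pi_h^\theta-\Pi_h^\star)e_m|^2dp\le2\mathcal A_{h,K}(\theta).$$

Thus $\varepsilon=\eta^2c$ works. □

### B.3 Proof of Theorem 4.3

Use the same constants. The set $\mathcal R$ is deterministic and has at least $(N-1)/J$ elements. There are at most $(2D)^{C'}$ pairs consisting of a cell and a frequency $|m|\le K$.

For $r\ge1$, the conditional probability that $X_{t_r}\in\mathcal C$, given the earlier observations, is at least $c$. Under the true model, the residuals in (4), multiplied by the indicator of $X_{t_r}\in\mathcal C$, are martingale differences bounded by two. Apply Azuma's inequality and a union bound. Outside an event of probability at most $(2D)^{C''}e^{-c''N}$:

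- every cell contains $X_{t_r}$ for at least $c|\mathcal R|/2$ indices $r\in\mathcal R$;
- every true residual sum has modulus at most $\eta c|\mathcal R|/2$.

The exceptional probability is at most $\alpha$ when $N\ge C\log(2D/\alpha)$. Outside that event, $\theta^\star$ is accepted.

Let $\theta$ be any accepted model, and fix $h$ in the selected bin. For each $|m|\le K$, take $S$ from Lemma B.2. By (4) for the two models, the average of $(\Pi^\theta_{h_r}-\Pi^\star_{h_r})e_m(X_{t_r})$ over each $S$-cell has modulus at most $2\eta$. The two oscillation bounds add at most $2\eta$. Hence $d_{h,K}\le4\eta$, and Proposition B.1 shows that $\theta$ is $\delta$-accurate.

For the converse, take $\Phi=\mathrm{id}$, all $a_j=1$ and a common initial law. For each $i=2,\dots,D$, consider the drift with $\mu_1(z)=3\delta\sin z_i$ and all other components zero. These $D-1$ models have distinct graphs. By Girsanov's theorem, each path law on $[t_0,t_N]$ has relative entropy at most $9\delta^2Nh_+/4$ from the driftless law. This also bounds the mutual information between a uniformly chosen $i$ and the path. Fano's inequality gives the stated bound. □
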